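# Likely Joins and Splits Can Be Almost as Slow as Enumerating All Clusterings

Claude

*Autonomous unpublished manuscript*

## Abstract

The cluster trellis of Greenberg et al. finds a maximum-energy clustering of $N$ points in $O(3^N)$ operations. It also supports two local operations, the most likely join and the most likely split. We determine, up to a subexponential factor, how long a search that repeats these operations can run. We construct correlation clustering instances, with integer weights of $O(N\log N)$ bits and a designated initial clustering, on which the search makes at least $B_N\exp(-O(N/\log N))$ moves. Here $B_N$ is the number of all clusterings. At each of these moves exactly one join or split raises the energy and all others lower it, so the rule for choosing moves is irrelevant. We also show that, for arbitrary positive cluster energies, a run forced in this way has at most $B_N\exp(-N^{0.94})$ moves when $N$ is large.

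## 1 Introduction

An energy-based model assigns a probability to each of the $B_N=\exp((1-o(1))N\ln N)$ clusterings of a dataset. Greenberg, Monath, Kobren, Flaherty, McGregor and McCallum [6] show that exact inference need not enumerate them. Their cluster trellis gives the partition function and the MAP clustering in $O(3^N)$ operations, with correlation clustering [2] as the case study.

The trellis also supports local edits [6, Appendix M]. The *most likely join* merges the best pair of clusters. The *most likely split* replaces a cluster by its MAP partition, which needs only the subtrellis below that cluster. It is natural to try to improve on $3^N$ by repeating these edits and settling for a local optimum. That procedure is an instance of the merge-and-split rule of coalition formation [1]. It terminates because no clustering can occur twice, which bounds the number of moves by $B_N$.

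In this paper, we show that this bound is tight up to a factor $2^{o(N)}$. Reaching a local optimum by joins and splits can therefore take superexponentially longer than finding the global optimum with the trellis. This already happens in correlation clustering, where the model has only $\binom N2$ parameters.

Our construction is a counter in base about $N/\ln N$. Each digit is a single point, and its value is the cluster that contains it. Every point spent on control costs a factor of about $N/\ln N$ in the length of the run, so we cannot afford a gadget for each digit. Instead, one cluster acts as a processor and moves all the digits, using $O(N/\log N)$ control points in total.

## 2 Search by Joins and Splits

**Definition 1. (Energy)** Each nonempty subset $C$ of the dataset has an energy $E(C)>0$. A clustering $\mathcal C$ has energy $\prod_{C\in\mathcal C}E(C)$. In *correlation clustering* there are symmetric weights $w(x,y)$, and $E(C)=\exp w(C)$, where $w(C)=\sum_{\{x,y\}\subseteq C}w(x,y)$. We write $w(\mathcal C)=\sum_{C\in\mathcal C}w(C)$, and likewise for other pair weights.

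**Definition 2. (Forced Run)** A *join* replaces two or more clusters by their union, a *split* is the reverse, and a *move* is either one. A clustering is *forced* if exactly one move strictly raises its energy and every other move strictly lowers it. A *forced run* is a sequence of energy-raising moves, each made from a forced clustering. Its length is the number of moves.

**Theorem 1.** *There is a constant $c$ such that, for all large $N$, some correlation clustering instance on $N$ points has a forced run of length at least*
$$B_N\exp(-cN/\ln N).$$
*The weights are integers of $O(N\log N)$ bits. Each move of the run joins two clusters or splits one cluster in two.*

Along this run, an improving join is the only candidate for the most likely join. An improving split is the unique MAP partition of its cluster.

**Corollary 1.** *From a worst-case initial clustering, search by most likely joins and splits makes $B_N\,2^{-o(N)}$ moves on worst-case correlation clustering instances. So does every other rule that makes an improving join or split whenever one exists.*

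The size of the weights is of the right order. Integer weights of absolute value at most $A$ allow at most $N^2A$ improving moves, so $\Omega(N\log N)$ bits are necessary.

Sections 3 and 4 give the construction. All proofs are in the Appendix.

## 3 The Cluster Machine

### 3.1 Legal Clusterings

**Definition 3. (Machine)** The points of a *machine* are a *hub* $h$, *data* partitioned into *types*, and *tokens* partitioned into *slots*. One token of each slot is its *blank*, and the others are its *symbols*. The machine also specifies:

- for each type $\tau$, a set of symbols called the *holders* of $\tau$;
- a set of pairs of points called *conflicts*, which includes every pair of symbols from the same slot;
- integer pair weights $\omega$.

The hub and the blanks have no conflicts and only zero weights. The *gain* of a move is the change it makes in $\omega(\mathcal C)$.

**Definition 4. (Legal Clustering)** For a cluster $C$, a slot $\sigma$ and a type $\tau$, let
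$$\varepsilon_\sigma(C)=|C\cap\sigma|-|C\cap\{h\}|,\qquad \varepsilon(C)=\sum_\sigma\varepsilon_\sigma(C),$$
$$\lambda_\tau(C)=\#\{\text{holders of }\tau\text{ in }C\}-\#\{\text{data of type }\tau\text{ in }C\}.$$
The cluster is *legal* if all these numbers lie in $\{0,1\}$ and it contains no conflict. A clustering is legal if all its clusters are.

We call the cluster containing $h$ the *head*. A legal head has one token from each slot, except that one slot may contribute two.

**Fact 1.** *A legal cluster without $h$ contains exactly one token, and we call it a* parcel *of that token. Every move between legal clusterings either joins a head with $\varepsilon=0$ to one parcel, or is the reverse of such a join.*

A parcel can contain data only of types that its token holds. In particular, the parcel of a token that is not a holder is a singleton.

### 3.2 Running a Program

**Definition 5. (Program)** A *program* is a cyclic list of lines $t=0,\dots,T-1$, each of the form "load $\sigma_t$" or "unload $\sigma_t$". Every slot occurs, its loads and unloads alternate cyclically, and $\sigma_t\ne\sigma_{t+1}$. A slot is *full* from each of its loads to the following unload.

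To execute a line, the head joins the parcel of an *incoming* token of $\sigma_t$. It then splits off a parcel of the *outgoing* token, the one it had before. For a load, a symbol comes in and the blank goes out. For an unload it is the other way round.

An *execution* carries out consecutive lines through legal clusterings, starting at any line. Between lines, the head has a symbol from each full slot and the blank from each other slot.

**Definition 6. (Regular Execution)** An execution is *regular* if the following hold.

- **(R1)** Before each load, exactly one symbol of the slot has a parcel that can legally join the head.
- **(R2)** After each unload, any legal join of the head with the parcel of a different symbol of that slot has gain at most $0$.
- **(R3)** Every executed move has gain at least $0$, and the join of line $0$ has gain at least $1$.
- **(R4)** Between the two moves of a line, every legal split has gain at most $-1$, except the executed split and the split that undoes the join.

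**Fact 2.** *Let a machine with $N_0$ points and a program of $T$ lines have a regular execution of $R$ lines. Then some correlation clustering instance on $N_0+T$ points has a forced run of length $4R$, made of two-cluster joins and their reverses. Its weights are integers of absolute value at most $(N_0+T)^{O(1)}(1+\max|\omega|)$.*

The extra $T$ points form a program counter. Small additional weights push it forward, and the gain at line $0$ pays for each trip around the program.

### 3.3 Computing with Bits

A slot is *auxiliary* if its symbols are not holders, have only zero weights, and do not conflict with data. We use three kinds of auxiliary slot.

- A *bit* has two symbols, $0$ and $1$. We erase a bit by unloading it.
- Each occurrence of an assignment $Y:=F(X,X')$ has its own *gate*. Here $X,X'$ are full bits, $Y$ is a bit that is not full, and $F$ is any Boolean function. The gate has four symbols $(\beta,\beta')$. This symbol conflicts with the symbol $1-\beta$ of $X$, the symbol $1-\beta'$ of $X'$, and the symbol $1-F(\beta,\beta')$ of $Y$. The assignment consists of three lines: load the gate, load $Y$, unload the gate.
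- The *idle* slot has one symbol and no conflicts. After each line we insert a line on this slot, alternately a load and an unload. A cyclic list in which each slot alternates has even length, so this is consistent. It ensures $\sigma_t\neq\sigma_{t+1}$.

A Boolean circuit can thus be evaluated, and its scratch bits erased, with a constant number of lines and points per gate.

All remaining slots are *working slots*. Each has its own group of bits, called its *selector*. Its symbols have distinct binary codes, and each symbol conflicts with the selector symbols that disagree with its code. Working slots and their selectors change only through three commands.

- **put** $x$: compute the code of $x$ into the selector, then load the slot.
- **find**: load the slot while its selector is erased, then load each bit of the selector.
- **drop** $x$: unload the slot, then erase the selector.

**Fact 3.** *In a program built in this way, every line on an auxiliary slot can be executed legally. Both its moves have gain $0$, and it satisfies (R1), (R2) and (R4). At the load in* put $x$, *and after the unload in* drop $x$, *no symbol of the slot other than $x$ can legally join the head.*

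## 4 Counting with Clusters

Let $\xi e^\xi=N$ and $\kappa=e^\xi$, so that $\kappa\sim N/\ln N$. Set
$$k=\lceil\kappa\rceil,\quad L=\lceil\log_2N\rceil,\quad g=L^3,\quad s=\Big\lfloor\frac{N-k-\sqrt N}{g+5L+6}\Big\rfloor,\quad n=gs.$$
We take $N$ large, so that $2g<k<2^L$ and $n\ge2$.

### 4.1 The Counter

The counter has digits $u=0,\dots,n-1$. Writing $u=g\tau+i$ with $0\le i<g$, we call $\tau$ the *type* of $u$ and $i$ its *name*. Each digit has a position in $\{1,\dots,k\}$, and digits of the same type have different positions. Initially a digit with name $i$ is at position $i+1$, and digit $0$ is active.

In one *round*, the active digit $u$ moves from its position $j$ to the next position $j'$, in cyclic order, that no other digit of its type occupies. Let $f=0$ if $j'>j$. Otherwise let $f=1$, and say that $u$ *wraps*. The next active digit is $u^f$, where
$$u^0=0,\qquad u^1=u+1.$$
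The counter halts when digit $n-1$ wraps.

**Fact 4.** *The counter halts, and at least $(k-2g)^n$ rounds precede its last round.*

### 4.2 Points and Weights

The machine has a datum $v_u$ of type $\tau$ for each digit $u=g\tau+i$. Table 1 lists its working slots. The indices range over $0\le\tau<s$, $0\le i<g$, $0\le l<L$ and $\beta,f,\rho\in\{0,1\}$. The code of a symbol is its list of indices, written in binary.

| Slots | Symbols | Purpose |
|---|---|---|
| one | anchors $a_1,\dots,a_k$ | mark positions |
| one | carriers $c_\tau$ | transport a datum |
| one for each $\nu\in\{1,2,3\}$ | probes $\psi_{\tau,\nu,l}$ | select a name |
| one for each $l$ | $b_{\tau,l,\beta}$ | spell a position in binary |
| one | $r_i$ | record the active name |
| one | $d_{\tau,f,\rho}$ | advance the counter |
| one for $p$, one for $q$ | $p_\tau$ and $q_{i,\rho}$ | store the energy of a pending carry |

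*Table 1: Working slots.*

The holders of type $\tau$ are $c_\tau$ and all the anchors. Write each name $i$ with three base-$L$ digits $i_1,i_2,i_3$. The probe $\psi_{\tau,\nu,l}$ conflicts with $v_{g\tau+i}$ whenever $i_\nu\ne l$. There are no conflicts beyond these and those of Section 3.

Define
$$W_0=1,\quad W_{u+1}=kW_u+1,\quad P_u=W_u-1,\quad \alpha_0=1,\quad\alpha_1=1-k.$$
Checking $f=0$ and $f=1$ separately, we see that in every round
$$\alpha_fW_u+P_{u^f}-P_u=1\qquad\text{and}\qquad j'-j\ge\alpha_f.\tag{1}$$

For each digit $u=g\tau+i$, set the following weights, where $i'=u^f\bmod g$:
$$\begin{aligned}
\omega(v_u,a_j)&=jW_u, & \omega(d_{\tau,f,\rho},r_i)&=\alpha_fW_u+P_{u^f},\\
\omega(b_{\tau,l,\beta},r_i)&=\beta2^lW_u, & \omega(d_{\tau,f,\rho},v_u)&=-\alpha_fW_u,\\
\omega(b_{\tau,l,\beta},v_u)&=-\beta2^lW_u-1, & \omega(d_{\tau,f,\rho},q_{i,\rho})&=-P_u,\\
\omega(b_{\tau,l,\beta},c_\tau)&=1, & \omega(d_{\tau,f,\rho},q_{i',1-\rho})&=-P_{u^f},\\
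\omega(p_\tau,q_{i,\rho})&=P_u.
\end{aligned}$$
All other weights are zero. The weight involving $i'$ is well defined: it is $0$ when $f=0$, and $i'$ determines $i$ when $f=1$.

### 4.3 Simulating a Round

Between rounds, the parcel of $a_j$ contains the data of the digits at position $j$, and all other parcels are singletons. The head stores the active digit $u=g\tau+i$ and a parity $\rho$ in bits. Its only working symbols are $p_\tau$ and $q_{i,\rho}$, and their selectors contain their codes. Initially $u=\rho=0$.

**Algorithm 1** Round

1. For each name $\bar\imath=0,\dots,g-1$:
   - put the three probes $\psi_{\tau,\nu,\bar\imath_\nu}$, then put $c_\tau$;
   - find an anchor, and copy its selector to scratch bits;
   - drop the anchor with all the data, then drop $c_\tau$ and the probes.
2. Compute $j$, $j'$ and $f$, and write $u^f=g\tau'+i'$.
3. Put $r_i$, then put $a_j$.
4. Put $c_\tau$.
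5. For each $l$, put $b_{\tau,l,\beta_l}$, where $j=\sum_l\beta_l2^l$.
6. Drop $c_\tau$ together with $v_u$.
7. Drop $a_j$ with the remaining data.
8. Put $d_{\tau,f,\rho}$.
9. Drop $q_{i,\rho}$, drop $p_\tau$, put $p_{\tau'}$, and put $q_{i',1-\rho}$.
10. Put $a_{j'}$.
11. Put $c_\tau$, whose parcel contains $v_u$.
12. Drop $d_{\tau,f,\rho}$, then drop the $L$ symbols $b_{\tau,l,\beta_l}$.
13. Drop $c_\tau$ alone.
14. Drop $a_{j'}$ with all the data, then drop $r_i$.
15. Replace the stored pair $(u,\rho)$ by $(u^f,1-\rho)$, and erase the scratch bits.

The main difficulty is that $v_u$ is bound to its anchor by the large weight $jW_u$, and no move may lose energy. Step 5 cancels this bond and stores the same amount between $r_i$ and the $b$ symbols, so that $v_u$ can leave at no cost. All $g$ digits of a type share the same $b$ symbols, which keeps the number of control points small.

**Fact 5.** *Algorithm 1 is a program with $L^{O(1)}$ lines and $L^{O(1)}$ auxiliary tokens. Number its lines so that the load of $d_{\tau,f,\rho}$ is line $0$. Then it has a regular execution that simulates every round of the counter before the last.*

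Theorem 1 follows from Facts 2, 4 and 5 by comparing $(k-2g)^n$ with $B_N$.

## 5 Limits and Variants

Some loss relative to $B_N$ is unavoidable in a forced run, even with unrestricted energies.

**Theorem 2.** *Let $\theta=(e\ln2)/2=0.942\ldots$. For any positive cluster energies on $N$ points, every forced run has length at most $B_N\exp(-N^{\theta-o(1)})$. The $o(1)$ term does not depend on the energies.*

Local search often also relocates one point to another cluster, or swaps two points between clusters. The bound remains superexponential when these moves are added, although our exponent halves.

**Fact 6.** *Suppose that relocations and swaps also count as moves in Definition 2. For large even $N$, some correlation clustering instance has a forced run of length at least $B_N^{1/2-o(1)}$.*

Our run passes parcels of several points between clusters. A superexponential run of joins and splits cannot do without moves of this kind.

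**Fact 7.** *For any positive energies, an improving sequence in which every move joins one singleton to one cluster, or splits off one point, has length at most $N2^N$.*

Greenberg et al. also mention an intermediate variant, with arbitrary joins of two clusters but only single-point splits. Neither Theorem 1 nor Fact 7 covers it.

## 6 Related Work

Apt and Witzel [1] formulate the merge-and-split rule, including joins of many clusters. They prove termination from the finiteness of the set of partitions, and study when the outcome is unique. We know of no earlier superexponential lower bound for this rule.

Exponential lower bounds that hold for every choice of improving moves are well known for other neighborhoods. Schäffer and Yannakakis [13] obtain them for Max-Cut by simulating circuits. Monien and Tscheuschner [11] do so in degree four, and Michel and Scott [10] give such graphs with a unique improving sequence. Recent constructions treat constraint graphs of pathwidth three [9], as well as the traveling salesman problem and bounded-occurrence constraints [7]. These bounds are at most singly exponential in the number of variables. Gairing and Savani [5] prove PLS-completeness for single-point deviations in symmetric additively separable hedonic games, whose potential is the correlation clustering score.

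Forced ascents through a constant fraction of the Boolean cube can be built from snake-in-the-box paths if the objective may be an arbitrary function; see [8] for a recent use. Theorem 1 covers a $2^{-o(N)}$ fraction of all clusterings with a pairwise objective.

Several of our tools have precedents. Quadratic penalties for hard constraints are standard. Driving a computation along a constrained path with a weak bias is the idea behind Bennett's Brownian computer [3]. The comparison of cluster sizes $m$ and $2m$ in Theorem 2 follows Canfield and Harper's work on antichains in the partition lattice [4].

## 7 Conclusion

In the worst case, repeating likely joins and splits saves only a subexponential factor over enumerating all clusterings. For the longest forced run, the logarithm of that factor lies between $N^{0.942}$ and $O(N/\log N)$ when $N$ is large. Our lower bound uses a designed initial clustering and weights of high precision. We leave open what happens from the all-singletons clustering, and what happens when only the splits are restricted to single points.

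## A Notation

| Symbol | Description |
|---|---|
| $B_N$ | number of clusterings of $N$ points |
| $\xi,\kappa$ | $\xi e^\xi=N$ and $\kappa=e^\xi$ |
| $\omega$, $w$ | weights of the machine, and of the final instance |
| $T$, $\sigma_t$ | number of lines, and the slot of line $t$ |
| $n,k$ | numbers of digits and positions |
| $s,g$ | number of types, and number of digits per type |

*Table 2: Notation.*

## B Proof of Fact 1

*Proof.* If $h\notin C$, then $\varepsilon(C)$ is the number of tokens in $C$, so a legal $C$ has at most one. A nonempty cluster consisting only of data has some $\lambda_\tau<0$. Hence a legal cluster without $h$ has exactly one token, and $\varepsilon(C)=1$.

The function $\varepsilon$ is additive over disjoint unions. If a union of two or more legal clusters is legal, at most one of them has $\varepsilon=1$. They must therefore be one parcel and a head with $\varepsilon=0$. ∎

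## C Proof of Fact 2

*Proof.* **The program counter.** Add a slot $\{z_0,\dots,z_{T-1}\}$, indexed modulo $T$. Its tokens are not holders and have zero $\omega$-weights. It has no blank, and its conflicts are exactly the following:

- $z_t$ conflicts with every other $z_{t'}$ except $z_{t-1}$ and $z_{t+1}$;
- for each original slot $\sigma\ne\sigma_t$, the token $z_t$ conflicts with the blank of $\sigma$ if $\sigma$ is full at line $t$, and with all symbols of $\sigma$ otherwise.

Include the new slot in Definition 4. The proof of Fact 1 is unchanged.

Suppose line $t$ is executed with outgoing token $x$ and incoming token $y$. We pass through four stages, in which the head has the following tokens from $\sigma_t$ and the new slot:
$$\mathrm I:\ x,z_t\qquad \mathrm{II}:\ x,y,z_t\qquad \mathrm{III}:\ y,z_t\qquad \mathrm{IV}:\ y,z_t,z_{t+1}.$$
Splitting off $z_t$ then gives stage I of line $t+1$. All these clusterings are legal. We call the four moves *forward* moves.

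**The bias.** Define pair weights $\delta$ by
$$\delta(z_t,h)=4t+1,\quad\delta(z_t,x)=-1,\quad\delta(z_t,y)=1,\quad\delta(z_t,z_{t+1})=-(4t+3)$$
for $0\le t<T$. Here $x$ ranges over all tokens of $\sigma_t$ of the outgoing kind (blank or symbol), and $y$ over all tokens of the incoming kind. We make two exceptions:
$$\delta(z_0,h)=4T+1,\qquad \delta(z_0,y)=1-4T.$$
All other $\delta$-weights are zero.

Only the head contributes to $\delta(\mathcal C)$. At stages I, II and III of line $t$ its values are $4t$, $4t+1$ and $4t+2$, except that stage I of line $0$ has value $4T$. At stage IV the value is
$$(4t+2)+(4t+4)-(4t+3)=4t+3.$$
So every forward move changes $\delta$ by $+1$, except the move from I to II in line $0$, which changes it by $1-4T$.

Let $w'=4T\omega+\delta$. By (R3), every forward move raises $w'$ by at least $1$. Undoing a forward move therefore lowers $w'$.

**Other legal moves.** We check that all of them lower $w'$.

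At stages I and III, Fact 1 allows only joins of the head with one parcel. A token from an original slot other than $\sigma_t$ cannot join, because it conflicts with $z_t$ or with a symbol already in the head. Since $\sigma_{t\pm1}\ne\sigma_t$, the token $z_{t+1}$ conflicts with $x$, and $z_{t-1}$ conflicts with $y$.

- *Stage I.* Joining $z_{t-1}$ has gain $0$ and changes $\delta$ by $-1$. The only legal join from $\sigma_t$ is the forward one. For a load this is (R1). For an unload, all other symbols conflict with $x$.
- *Stage III.* Joining $z_{t+1}$ is forward, and joining the parcel of $x$ undoes a forward move. After a load, all other symbols of $\sigma_t$ conflict with $y$. After an unload, joining another symbol has gain at most $0$ by (R2), and changes $\delta$ by $-1$.

At stages II and IV, Fact 1 allows only splits that remove a parcel of one of the two tokens in the doubled slot.

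- *Stage II.* A legal split is also legal in the original machine. Unless it is forward or undoes the join, it has gain at most $-1$ by (R4). It changes $\delta$ by at most $4T-1$, so it lowers $w'$.
- *Stage IV.* The parcels of $z_t$ and $z_{t+1}$ are singletons. One split is forward, and the other undoes a forward move.

**Illegal moves.** Let $\varphi$ range over the functions $\varepsilon_\sigma$, $\varepsilon$ and $\lambda_\tau$, and set
$$\Pi(C)=\#\{\text{conflicts in }C\}+\sum_\varphi\tfrac12\varphi(C)\big(\varphi(C)-1\big).$$
This is a nonnegative integer, and it is zero exactly when $C$ is legal. Each $\varphi$ has the form $\varphi(C)=\sum_{x\in C}\varphi_x$ with integers $|\varphi_x|\le N_0+T$. Hence
$$\tfrac12\varphi(C)\big(\varphi(C)-1\big)=\sum_{x\in C}\tfrac12\varphi_x(\varphi_x-1)+\sum_{\{x,y\}\subseteq C}\varphi_x\varphi_y .$$
Summed over a clustering, the first term on the right is a constant. So
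$$\sum_{C\in\mathcal C}\Pi(C)=\text{const}+\pi(\mathcal C)$$
for integer pair weights $\pi$ of size $(N_0+T)^{O(1)}$.

Finally, let $M=1+\sum_{\{x,y\}}|w'(x,y)|$ and $w=w'-M\pi$. A move between legal clusterings changes $w$ and $w'$ equally. A move from a legal clustering to an illegal one raises $w'$ by at most $M-1$ and raises $\pi$ by at least $1$, so it lowers $w$. The forward moves thus form a forced run for $w$. ∎

## D Proof of Fact 3

*Proof.* The parcels of an auxiliary slot are singletons with zero weights. All gains are therefore $0$, which gives (R2). There are only two legal splits in the middle of the line, which gives (R4). An unload is always legal, since blanks have no conflicts.

It remains to check that each load has exactly one legal symbol. Bits conflict only with gates and, in the case of a selector, with its working slot. A gate is full only during its own assignment.

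- When a gate is loaded, $X$ and $X'$ are full and $Y$ is not. Exactly one gate symbol agrees with them.
- When $Y$ is then loaded, the gate excludes exactly one of its symbols. If $Y$ belongs to a selector, the working slot is not full and excludes nothing.
- When a selector bit is loaded during find, no gate is full. The working symbol excludes exactly one value.
- The idle slot has one symbol and no conflicts.

At the load in put $x$, and after the unload in drop $x$, the selector contains the code of $x$. Every other symbol of the slot conflicts with it. ∎

## E Proof of Fact 4

*Proof.* Digit $u+1$ moves once for each wrap of digit $u$, and a digit wraps at least once in any $k$ of its consecutive moves. If the counter ran forever, digit $0$ would move infinitely often. By induction every digit would then wrap, including digit $n-1$. So the counter halts.

At most $g-1$ positions are blocked for any digit. A digit is therefore at a position at most $g$ after each wrap, as it is initially. Whenever $u$ moves, the last move of every lower digit was a wrap. So no lower digit blocks a position above $g$ at that time.

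Call the moves of $u$ after one wrap (or the start), up to and including its next wrap, a *sweep*. No higher digit moves between the first and last moves of a sweep. During a sweep, $u$ therefore lands on every position in $\{g+1,\dots,k\}$ that is not occupied by a higher digit of its type. There are more than $k-2g$ such positions.

Hence digit $n-1$ moves at least $k-2g$ times, and each digit $u<n-1$ moves at least $k-2g$ times as often as digit $u+1$. Digit $0$ moves at least $(k-2g)^n$ times, and none of these moves is the last round. ∎

## F Proof of Fact 5

*Proof.* **Size.** Step 1 records the positions of all $g$ digits of type $\tau$, as we verify below. From these and $(u,\rho)$, the values in step 2 and all required codes are computable in time polynomial in $L$. They therefore have circuits of size $L^{O(1)}$.

Unroll the loops. The resulting list of lines is the same in every round, since only the symbols vary. The same slots are full at its beginning and at its end. It is thus a program of the stated size.

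**Legality, (R1) and (R2).** By Fact 3, it suffices to show that the working steps are legal and that each find has exactly one legal outcome.

Before a find, the head contains $c_\tau$, no anchor and no data. Joining an anchor whose parcel has no datum of type $\tau$ would give $\lambda_\tau=2$. The probes exclude every datum of type $\tau$ except $v_{g\tau+\bar\imath}$. So exactly one anchor can join, namely the one whose parcel contains that datum.

In steps 3–14 no probe is present. The head has at most one datum of each type, because no other digit of type $\tau$ occupies $j'$. Every datum in the head is accompanied by an anchor. Whenever an anchor and $c_\tau$ are both in the head, so is $v_u$. Hence all values of $\lambda$ for the head lie in $\{0,1\}$.

Each parcel that leaves is a single token, the pair $\{c_\tau,v_u\}$, or an anchor with data of distinct types. All of these are legal. At the end of the round, $v_u$ is in the parcel of $a_{j'}$, and the machine represents the next state of the counter.

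**(R3).** Moves of blanks have gain $0$. When a symbol's parcel joins, the gain is the total weight between that parcel and the rest of the head. When it leaves, the gain is minus that total. The table lists every case in which this total has a nonzero term.

| Step | Parcel | Total weight to the rest of the head |
|---|---|---|
| 5, 12 | $b_{\tau,l,\beta}$ | $\beta2^lW_u+(-\beta2^lW_u-1)+1=0$ |
| 6 | $\{c_\tau,v_u\}$ | $jW_u+(-jW_u-L)+L=0$ |
| 8 | $d_{\tau,f,\rho}$ | $(\alpha_fW_u+P_{u^f})-P_u=1$ |
| 9 | $q_{i,\rho}$ | $P_u-P_u=0$ |
| 9 | $q_{i',1-\rho}$ | $P_{u^f}-P_{u^f}=0$ |
| 11 | $\{c_\tau,v_u\}$ | $j'W_u+(-jW_u-L)+L-\alpha_fW_u\ge0$ |
| 12 | $d_{\tau,f,\rho}$ | $(\alpha_fW_u+P_{u^f})-\alpha_fW_u-P_{u^f}=0$ |

Steps 8 and 11 are joins, and their rows use (1).

To see that the table is complete, consider the remaining cases.

- Probes have only zero weights.
- The symbol $r_i$, and a carrier traveling alone, move only when no $b$ or $d$ symbol is present.
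- A $p$ symbol moves only when no $q$ symbol is present.
- An anchor moves in the presence of $b$ or $d$ symbols only in steps 7 and 10. Its parcel then has no datum of type $\tau$. Also, whenever an anchor moves, the rest of the head contains no data.

This proves (R3).

**(R4).** In the middle of a line on a working slot, the head contains the blank and a symbol $x$ of that slot. The blank can leave only as a singleton. The symbol $x$ cannot take a datum of a type it does not hold. It must take any datum for which it is the only holder in the head.

So there is an additional legal split only when $x$ is an anchor or a carrier, and both an anchor and $c_\tau$ are present. The head then contains exactly one datum of type $\tau$. The only freedom is whether that datum leaves with $x$. There are three cases.

- At the find or the anchor drop in step 1, the additional split removes an anchor $a$ and leaves behind its datum $v$ of type $\tau$. Its gain is $-\omega(v,a)\le-1$.
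- In steps 4 and 13, it removes $\{c_\tau,v_u\}$ while no $b$ or $d$ symbol is present. Its gain is $-jW_u$ or $-j'W_u$, which is at most $-1$.
- In steps 6 and 11, it removes $c_\tau$ alone while all $L$ of the $b$ symbols are present. Its gain is $-L$. ∎

## G Proof of Theorem 1

*Proof.* Each type accounts for $g$ data and $5L+6$ symbols: one carrier, $3L$ probes, $2L$ symbols $b$, four symbols $d$ and one symbol $p$. There are $k$ anchors. All other points, including the $T$ added by Fact 2, number $L^{O(1)}\le\sqrt N$. By the choice of $s$, the total is at most $N$.

Facts 2, 4 and 5 give a forced run of length at least $(k-2g)^n$. Since $W_u\le k^{u+1}$, the weights have $O(N\log N)$ bits.

To reach exactly $N$ points, add singletons. Give every pair containing a new point a negative weight whose absolute value is one more than the sum of all previous absolute weights. Every join involving a new point lowers the energy, so the run remains forced.

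It remains to compare the length with $B_N$. We have $n=N-\kappa-O(N/L^2)$ and $\ln(k-2g)=\ln\kappa-O(g/\kappa)$. Hence
$$n\ln(k-2g)\ge(N-\kappa)\ln\kappa-O(N/L).\tag2$$

The series $\sum_tB_tz^t/t!=\exp(e^z-1)$ has nonnegative coefficients. Evaluate it at $z=\xi$, and use $N!\le eN(N/e)^N$, $N/\xi=\kappa$ and $\kappa^\kappa=e^N$. This gives
$$B_N\le N!\,\xi^{-N}e^{\kappa-1}\le N\kappa^Ne^{-N}e^\kappa=N\kappa^{N-\kappa}e^\kappa.\tag3$$
Since $\kappa=O(N/L)$, inequalities (2) and (3) give $(k-2g)^n\ge B_N\exp(-O(N/L))$. ∎

## H Proof of Theorem 2

*Proof.* The clusterings of a forced run are distinct. It therefore suffices to bound the probability that a uniformly random clustering is forced.

Let $m=\lfloor e\xi/4\rfloor$ and $\mu_j=\xi^j/j!$. By Stirling's formula, both $\ln\mu_m$ and $\ln\mu_{2m}$ equal $\theta\xi+O(\ln\xi)$. Set
$$K=\big\lfloor\min(\mu_m,\mu_{2m})/4\big\rfloor=N^{\theta+o(1)}.$$

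**There are many clusters of sizes $m$ and $2m$.** The number of clusterings with exactly $t$ clusters of size $j$ is
$$N!\,[z^N]\,\frac{(z^j/j!)^t}{t!}\exp\!\Big(e^z-1-\frac{z^j}{j!}\Big)\ \le\ N!\,\xi^{-N}e^{\kappa-1}\cdot\frac{e^{-\mu_j}\mu_j^t}{t!}.$$
The Moser–Wyman formula [12], in its saddle-point form, states that
$$B_N\sim \frac{N!\,\xi^{-N}e^{\kappa-1}}{\sqrt{2\pi N(\xi+1)}}.$$
For large $N$, the probability of exactly $t$ such clusters is thus at most $N$ times the corresponding probability for a Poisson variable of mean $\mu_j$. For $j\in\{m,2m\}$ we have $2K\le\mu_j/2$. By the Chernoff bound, the probability of fewer than $2K$ clusters of size $j$ is at most
$$Ne^{-\mu_j/8}\le Ne^{-K/2}.$$

**Many such clusters give many moves.** Call a pair $(A,A')$ of disjoint $m$-sets *joinable* if $E(A\cup A')\ge E(A)E(A')$.

First suppose that at least half of all such pairs are joinable. Condition on having at least $2K$ clusters of size $m$. Choose $2K$ of them at random, in random order, and pair them consecutively. By symmetry, they form a uniformly random sequence of disjoint $m$-sets.

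Given the earlier pairs, the next one is a uniform pair conditioned to avoid at most $2mK$ points. A uniform pair fails to avoid them with probability at most $4m^2K/N=o(1)$. So each pair is joinable with conditional probability at least $1/3$. The probability that at most one of the $K$ pairs is joinable is then at most $K(2/3)^{K-1}$. A forced clustering has at most one, because joining a joinable pair does not lower the energy.

Now suppose that fewer than half of the pairs are joinable. The union of a uniform pair is a uniform $2m$-set, so at least half of all $2m$-sets have a strictly improving split. Apply the same argument to $K$ random clusters of size $2m$. A forced clustering has at most one cluster with an improving split, and we get the same bound.

In either case, the fraction of forced clusterings is at most
$$Ne^{-K/2}+K(2/3)^{K-1}\le\exp(-N^{\theta-o(1)}).\qquad∎$$

## I Proof of Fact 6

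*Proof.* Take the instance of Theorem 1 on $N/2$ points, and give each point a twin in the same cluster. Let the weight between twins exceed the sum of all original absolute weights, and let all other new weights be zero.

From a clustering that keeps twins together, every move that separates a pair of twins lowers the energy. Every relocation and every swap does so. The joins and splits that keep twins together correspond exactly to the original moves, with the same changes in score. The run therefore remains forced. Its length is at least $B_{N/2}\exp(-O(N/\log N))=B_N^{1/2-o(1)}$. ∎

## J Proof of Fact 7

*Proof.* Divide each $E(C)$ by $\prod_{x\in C}E(\{x\})$. This preserves all comparisons between clusterings and gives singletons energy $1$.

Follow each non-singleton cluster as it gains and loses points. Every move creates, changes or dissolves exactly one such cluster. Its energy strictly increases each time it changes, so it never repeats a set and accounts for at most $2^N$ moves.

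At most $N/2$ such clusters exist initially. One created later from two singletons has energy above $1$ from then on, so it can never dissolve. Hence at most $N/2$ are created, and there are at most $N2^N$ moves. ∎
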